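\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}{\widetilde{\mathbb{E}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Law of Robustness for Overparameterized Networks under $\ell_p$-Adversarial Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Adding input features makes a linear interpolator more robust to $\ell_2$ attacks, but not to $\ell_\infty$ attacks. We determine what happens for nonlinear models. Consider any model that applies $k$ linear neurons to $m$ standard Gaussian features and processes the result with $P$ further parameters, and suppose that it fits $n$ labels below the noise level. We prove that, for every $p\in[2,\infty]$ and up to logarithmic factors, its $\ell_p$-Lipschitz constant is at least the inverse of $m^{1/p}\sqrt{k/n}+\mathbf 1\{P\gtrsim n\}(P/n)^{1/p}$. Both terms are attained. For $p=2$ this is the law of robustness of Bubeck and Sellke. For $p=\infty$ the number of features drops out: a network with one hidden layer needs Lipschitz constant $\sqrt{n/k}$, which exceeds the Euclidean bound by a factor $\sqrt m$. We also find the attack radius at which every interpolating ReLU network with two hidden layers breaks down on test data. For $\ell_\infty$ attacks this radius jumps from $n^{-1/4}$ to nearly constant when the width crosses $\sqrt n$. The proof rests on a sharp entropy bound, obtained by restricting the models to a random subspace.
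\end{abstract}

\section{Introduction}

Does overparameterization protect a model from adversarial attacks? For linear regression, Ribeiro and Sch\"on~\cite{rs} found that the answer depends on the attack. They showed that the $\ell_p$-adversarial risk is within a factor of two of the risk plus $\delta^2\|\widehat\beta\|_q^2$, where $\delta$ is the attack radius and $q$ is conjugate to $p$. With $n$ samples and $m$ isotropic features, the minimum-norm interpolator has $\|\widehat\beta\|_2$ of order $\sqrt{n/m}$. Their experiments and a conjecture indicate that $\|\widehat\beta\|_1$ stays of order $\sqrt n$. Extra features therefore help against $\ell_2$ attacks and do nothing against $\ell_\infty$ attacks. For nonlinear models, they noted that their argument gives no lower bound on the adversarial risk.

The Euclidean half of this picture is known to be universal. By the \emph{law of robustness} of Bubeck and Sellke~\cite{bs}, a model with $N$ parameters that fits noise has $\ell_2$-Lipschitz constant at least about $\sqrt{n/N}$, when the features have unit variance. Here every parameter counts equally. For $\ell_\infty$ attacks, the same argument gives the same number, and it says nothing once $N\ge n$. It misses even the linear case.

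We prove the missing half, and every case in between. The parameter count must be split in two. The first layer contributes through its number of \emph{neurons}, and the remaining layers through their number of \emph{parameters}. The two contributions scale differently with $p$, and they merge into one count at $p=2$.

\subsection*{Contributions}
\begin{enumerate}
\item We prove a \emph{law of robustness for every $p\in[2,\infty]$} (Theorem~\ref{thm:law}). It holds for any Gaussian covariance and any architecture with a linear first layer. It is sharp up to logarithmic factors (Proposition~\ref{prop:lip}).
\item We give a \emph{lower bound on the adversarial risk} of nonlinear models (Theorem~\ref{thm:risk}). Beyond a critical radius, every interpolator has adversarial risk close to four times the noise level or larger. For ReLU networks with two hidden layers we determine this radius, and find a \emph{discontinuity at width $\sqrt n$} (Corollary~\ref{cor:relu}).
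\item The main technical result is an \emph{entropy bound for robust models} (Theorem~\ref{thm:entropy}). It says that an $L$-Lipschitz model uses only about $bL^2$ of the $m$ weights of each neuron, if we disregard inputs of total probability $e^{-b}$.
\end{enumerate}

\section{Problem formulation}

We observe $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)\in\R^m\times[-1,1]$. The input has law $\mu=\N(0,\Sigma)$, where $\Sigma$ is positive definite and $\Sigma_{jj}\le1$. The law of $y$ given $x$ is arbitrary, and $\sigma^2=\E(y-\E[y|x])^2$ is the noise level. We write $\|\Sigma\|$ for the operator norm and $\widehat\E$ for the average over the sample. The \emph{empirical risk} and the \emph{adversarial risk} of $f$ are
\begin{align*}
\widehat R(f)&=\widehat\E\,(y-f(x))^2,\\
R_p^{\rm adv}(f)&=\E\max_{\|\Delta\|_p\le\delta}(y-f(x+\Delta))^2 .
\end{align*}

The model class $\F$ consists of the functions
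\[
f(x)=g_\theta(Wx),\quad W\in[-B,B]^{k\times m},\ \theta\in[-B,B]^P .
\]
The maps $g_\theta:\R^k\to[-1,1]$ are only required to satisfy
\[
|g_\theta(z)-g_{\theta'}(z')|\le J\big(\|z-z'\|_2+(1+\|z\|_2)\|\theta-\theta'\|_\infty\big).
\]
We take $P,B,J\ge1$ and $n\ge 2$. As in~\cite{bs}, $B$ and $J$ enter only through a logarithm,
\[
\Lambda=\log(3nmkPBJ).
\]
A network of fixed depth with Lipschitz activations belongs to such a class, with $J$ polynomial in its size and in $B$, once its output is clipped to $[-1,1]$. Clipping increases neither the loss nor the Lipschitz constant. The biases are part of $\theta$.

We write $\Lip_p(f)$ for the $\ell_p$-Lipschitz constant of $f$ on the cube $\mathcal Q=\{\|x\|_\infty\le10\sqrt\Lambda\}$, which contains the data with high probability. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{The law of robustness for $\ell_p$ attacks}

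Fix $\eps\in(0,1)$ and $p\in[2,\infty]$. For $\kappa\ge1$ define the \emph{critical radius}
\begin{equation}\label{eq:radius}
\delta_p(P)=m^{1/p}\sqrt{\frac kn}+\mathbf 1\Big\{P>\frac n\kappa\Big\}\Big(\frac{\|\Sigma\|P}{n}\Big)^{1/p}.
\end{equation}

\subsection{Lipschitz constant}

\begin{theorem}\label{thm:law}
There is an absolute constant $C_0$ such that the following holds for $\kappa=(\Lambda/\eps)^{C_0}$ and $n\ge\kappa k$. With probability at least $1-1/n$, every $f\in\F$ with $\widehat R(f)\le\sigma^2-\eps$ satisfies
\[
\Lip_p(f)\ge\frac1{\kappa\,\delta_p(P)} .
\]
\end{theorem}

Let us read the theorem up to logarithmic factors, for $\Sigma=I$. For $p=2$, the radius is at most of order $\sqrt{(km+P)/n}$, which is the law of~\cite{bs}. For $k=1$ and $p=\infty$, every linear interpolator with bounded weights has $\|\widehat\beta\|_1\gtrsim\sqrt n$, as observed in~\cite{rs} for the minimum-norm solution.

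A network with one hidden layer has $P=2k+1$. For any Lipschitz activation and any number of features, it must satisfy
\begin{equation}\label{eq:twolayer}
\Lip_\infty(f)\gtrsim\sqrt{n/k}.
\end{equation}
Since $\Lip_\infty\le\sqrt m\,\Lip_2$, this implies the Euclidean bound $\Lip_2\gtrsim\sqrt{n/(km)}$. Thus the same vulnerability is already exposed by the cube inscribed in the Euclidean attack ball.

Both terms of~\eqref{eq:radius} are needed. We call the case in which $\Sigma=I$ and $y$ is a uniform sign independent of $x$ the case of \emph{random labels}. There $\sigma^2=1$.

\begin{proposition}\label{prop:lip}
For random labels and $2\le k\le n$, there are classes $\F$, with $B$ and $J$ polynomial in $n$ and $m$, that contain with probability at least $1-1/n$ a model with $\widehat R(f)=0$ and the following properties.
\begin{enumerate}
\item[(a)] If $m\ge C(n/k)\log n$: $P=1$ and $\Lip_p(f)\le Cm^{-1/p}\sqrt{n/k}$.
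\item[(b)] If $C\log n\le d\le\min(k,m)$: $P=n(d+1)$ and $\Lip_p(f)\le2d^{-1/p}$.
\end{enumerate}
\end{proposition}

The proof is in the Appendix. Hence Theorem~\ref{thm:law} is sharp up to logarithmic factors whenever $km\ge Cn\log n$ and $P\le n\min(k,m)$, apart from a logarithmic window around $P=n$.

\subsection{Adversarial risk}

A large Lipschitz constant may come from a few unlikely inputs. The next result shows that the damage also occurs on test data. Its price is that $P$ is replaced by $P+k^2$. This is no loss for a fully connected network whose second hidden layer is as wide as the first.

\begin{theorem}\label{thm:risk}
There is a constant $C_p$, depending only on $p$, such that the following holds for $\kappa=(\Lambda/\eps)^{C_p}$, $n\ge\kappa k$ and $\delta\ge\kappa\,\delta_p(P+k^2)$. With probability at least $1-1/n$, every $f\in\F$ satisfies
\[
\sqrt{R_p^{\rm adv}(f)}\ge2\sigma-\sqrt{\widehat R(f)+\eps}.
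\]
\end{theorem}

For an interpolator the bound is $R_p^{\rm adv}\ge4\sigma^2-4\sqrt\eps$. The factor $4$ is optimal, since the loss never exceeds $4$.

\begin{corollary}\label{cor:relu}
Consider random labels, $n\le m\le n^{O(1)}$, and $k=\lfloor n^a\rfloor$ for a fixed $a\in(0,1)\setminus\{1/2\}$. Let $\F$ be the class of clipped ReLU networks with two hidden layers of width $k$ and weights bounded by a large fixed power of $n$. Put
\[
\delta^*=m^{1/p}\sqrt{k/n}+\mathbf 1\{k^2>n\}(k^2/n)^{1/p}.
\]
For a constant $A$ depending only on $p$, the following hold with probability tending to one as $n\to\infty$.
\begin{enumerate}
\item[(a)] If $\delta\le\delta^*/\log^An$, some interpolator in $\F$ has $R_p^{\rm adv}\le1+o(1)$.
\item[(b)] If $\delta\ge\delta^*\log^An$, all interpolators in $\F$ have $R_p^{\rm adv}\ge4-o(1)$.
\end{enumerate}
\end{corollary}

Part (b) is Theorem~\ref{thm:risk} with $\eps=1/\log n$, and part (a) is proved in the Appendix. For $p\le4$ the first term of $\delta^*$ always dominates. For $p>4$ and $m\ll n^{p/4}$, the radius jumps at $k=\sqrt n$. For $p=\infty$ it jumps from $n^{-1/4}$ to $1$, whatever the number of features.

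\section{Entropy of robust models}\label{sec:entropy}

Counting parameters gives an entropy of order $P+km$. We now replace $m$ by a quantity that depends on the Lipschitz constant. Let $\chi(x)=\min\{1,(10\sqrt\Lambda-\|x\|_\infty)_+\}$. For $L\ge1$, set
\[
\mathcal C_L=\{\chi f:\ f\in\F,\ \Lip_\infty(f)\le L-1\}.
\]
We call a function \emph{admissible} if it takes values in $[-1,1]$ and is $L$-Lipschitz for $\ell_\infty$ on all of $\R^m$. The members of $\mathcal C_L$ are admissible.

\begin{theorem}\label{thm:entropy}
Let $b\ge\Lambda$ and $1/n\le\eps\le1$. Suppose that $F_1,\dots,F_N\in\mathcal C_L$ satisfy $\mu\{|F_w-F_{w'}|>\eps\}>e^{-b}$ for all $w\ne w'$. Then
\begin{equation}\label{eq:entropy}
\log N\le C\Lambda P+C\Lambda^7\eps^{-3}\,k\,b\,L^2 .
\end{equation}
\end{theorem}

The linear dependence on $k$, on $b$ and on $L^2$ is what makes the law sharp. On a subspace of dimension $r$, a model has only $P+kr$ parameters. We will show that a random subspace of dimension about $bL^2$ retains most of the information carried by a suitable observation. A convexity argument then converts this into~\eqref{eq:entropy}.

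\subsection{Preliminaries}

For a matrix $A$ with rows $A_j$, let $|A|=\sum_j\|\Sigma^{1/2}A_j\|_2$. Since $\Sigma_{jj}\le1$, the triangle inequality over the rows gives, for $u\sim\mu$,
\begin{equation}\label{eq:mixed}
\begin{gathered}
|\mathrm{tr}(\Sigma A)|\le|A|,\qquad\|\Sigma^{1/2}A\Sigma^{1/2}\|_F\le|A|,\\
(\E\|Au\|_1^4)^{1/4}\le2|A| .
\end{gathered}
\end{equation}
Given $\alpha\in(0,1)$, write $\bar h(x)=\E h(x+\tau u)$, where $u\sim\mu$ and $\tau=c\alpha/(L\sqrt\Lambda)$.

\begin{lemma}\label{lem:smooth}
If $h$ is admissible, then so is $\bar h$, and $|\bar h-h|\le\alpha$. All derivatives of $\bar h$ are bounded, and
\[
|\nabla^2\bar h|\le\Gamma:=C\Lambda L^2/\alpha .
\]
\end{lemma}

\begin{proof}
Only the last claim needs an argument, since $\E\|u\|_\infty\le C\sqrt\Lambda$. For $z\sim\N(0,I)$,
\[
\Sigma^{1/2}\nabla\partial_j\bar h(x)=\tau^{-1}\E\big[\partial_jh(x+\tau\Sigma^{1/2}z)\,z\big].
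\]
Pair this with a unit vector $e$, and split according to whether $|\ip ze|\le\sqrt{2\log m}$. The result is at most $\tau^{-1}(\sqrt{2\log m}\,\E|\partial_jh|+L/m)$. Now sum over $j$ and use $\|\nabla h\|_1\le L$.
\end{proof}

The next lemma says that a vector of small $\ell_1$-norm cannot keep surprising an observer in the direction that is being revealed.

\begin{lemma}\label{lem:mart}
Let $(\G_j)_{j\ge0}$ be a filtration and let $u_1,\dots,u_r\in\R^m$ be $\G_0$-measurable, with $U=\max_j\|u_j\|_\infty$. For a random vector $Z$, put $d_j(Z)=\E[Z|\G_j]-\E[Z|\G_{j-1}]$. Then
\[
\sum_{j\le r}\E\ip{d_j(Z)}{u_j}^2\le C\Lambda\,\E\big[U^2\|Z\|_1^2\big].
\]
\end{lemma}

\begin{proof}
Condition on $\G_0$. Let $c_j=\ip{d_j(Z)}{u_j}$ and $V=\sum_j\E c_j^2$. Then $V=\E\ip Z{\sum_jc_ju_j}$. For $a\ge2$, martingale differences satisfy $\E\|\sum_jX_j\|_a^2\le(a-1)\sum_j\E\|X_j\|_a^2$~\cite{pinelis}. Taking $a=2+\log m$ gives $\E\|\sum_jc_ju_j\|_\infty^2\le C\Lambda U^2V$. Hence $V^2\le C\Lambda U^2V\,\E\|Z\|_1^2$.
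\end{proof}

\subsection{A random subspace is almost as informative as the input}

Let $w$ be a random index in a finite set. Let it be jointly distributed with a random vector $\tilde\theta$ and a random $k\times m$ matrix $\widetilde W$. For a subspace $S\subset\R^m$, let $\mathcal A_S$ be the $\sigma$-field generated by $\tilde\theta$ and the restriction $\widetilde W|_S$. It depends only on the subspace, not on a basis, and it increases with $S$.

Take admissible functions $h_0$ and $h_w$, and numbers $0<\gamma\le\beta$. Define
\begin{equation}\label{eq:phi}
\phi_w(x)=c_*\exp\big(\beta\bar h_0(x)+\gamma\bar h_w(x)\big),
\end{equation}
where $c_*$ is chosen so that $\E\int\phi_w\,d\mu=1$. With $\Phi(t)=t\log t$, put
\[
\phi_S(x)=\E[\phi_w(x)\,|\,\mathcal A_S],\qquad K(S,x)=\E\,\Phi(\phi_S(x)).
\]
By Jensen's inequality, $K(S,x)$ increases with $S$.

\begin{lemma}\label{lem:key}
Suppose that $1\le\beta\le r\le m$. Let $x\sim\mu$, and let $S$ be spanned by $r+1$ further independent samples from $\mu$. Then
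\[
\E K(\mathrm{span}(x),x)-\E K(S,x)\le C\Lambda^2\,\frac{\gamma\beta\Gamma}r .
\]
\end{lemma}

\begin{proof}
Let $v,\xi,u_0,u_1,\dots,u_{r+1}$ be independent samples from $\mu$, independent of $(w,\tilde\theta,\widetilde W)$. For $\rho\in[0,1]$, set
\begin{gather*}
x=\sqrt{1-\rho}\,v+\sqrt\rho\,\xi,\qquad S_j=\mathrm{span}(v,u_1,\dots,u_j),\\
K_j(\rho)=\E K(S_j,x).
\end{gather*}
By monotonicity, the difference in the lemma is at most $K_j(0)-K_j(1)$ for every $j\le r$. So it suffices to prove, for each $\rho\in(0,1)$, that
\begin{equation}\label{eq:goal}
-\sum_{j=1}^rK_j'(\rho)\le C\Lambda^2\gamma\beta\Gamma .
\end{equation}

\emph{Step 1: the derivative.} Put $x_t=\sqrt{1-\rho}\,v+\sqrt{\rho-t^2}\,\xi$. Rotating the pair $(v,u_j)$ preserves both its law and $S_j$. Therefore
\begin{align*}
K_j(\rho-t^2)&=\E K(S_j,x_t+tu_j),\\
K_j(\rho)&=\E K(S_j,x_t+tu_{j+1}).
\end{align*}
The first three derivatives of $K(S,\cdot)$ are bounded uniformly in $S$. In the Taylor expansions around $x_t$, the linear terms vanish by sign symmetry. Hence $K_j$ is Lipschitz, and its left derivative satisfies
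\[
-2K_j'=\E\big[u_j^\T\nabla^2K(S_j,x)u_j-u_{j+1}^\T\nabla^2K(S_j,x)u_{j+1}\big].
\]
The same expression with $S_{j-1}$ in place of $S_j$ is zero, so we may subtract it.

Let $\Ep$ denote expectation after tilting the joint law by the density $\phi_w(x)$. Under the tilt, the $u_j$ remain independent samples from $\mu$, independent of all other variables. Let $\G_j$ be generated by all the sampled vectors, by $\tilde\theta$ and by $\widetilde W|_{S_j}$. Write $\Ep_j=\Ep[\,\cdot\,|\G_j]$ and $d_j=\Ep_j-\Ep_{j-1}$. Define
\begin{gather*}
s=\nabla\log\phi_w(x),\qquad M=\nabla^2\log\phi_w(x)+ss^\T,\\
\lambda_j=\log\frac{\phi_{S_j}(x)}{\phi_{S_{j-1}}(x)},\qquad X_j=u_j^\T Mu_j-u_{j+1}^\T Mu_{j+1}.
\end{gather*}
Differentiating in $x$ with $S_j$ fixed gives
\[
\frac{\nabla^2\Phi(\phi_{S_j})}{\phi_{S_j}}=(1+\log\phi_{S_j})\,\Ep_jM+(\Ep_js)(\Ep_js)^\T .
\]
Consequently,
\begin{equation}\label{eq:deriv}
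-2K_j'=\Ep\big[\lambda_jX_j+\ip{d_js}{u_j}^2-\ip{d_js}{u_{j+1}}^2\big].
\end{equation}
Write $s=s_0+s_1$ with $s_0=\Ep[s|x]$. Then $\|s_1\|_1\le2\gamma L$ and $d_js=d_js_1$. By Lemma~\ref{lem:mart}, the second terms in~\eqref{eq:deriv} sum to at most $C\Lambda^2\gamma^2L^2$. The third terms are nonpositive. It remains to bound $\sum_j\Ep[\lambda_jX_j]$.

\emph{Step 2: the Fisher information.} We claim that
\begin{equation}\label{eq:fisher}
\mathcal I:=\Ep\|\Sigma^{1/2}s\|_2^2\le C\beta\Gamma .
\end{equation}
Gaussian integration by parts gives
\[
\mathcal I=\Ep\ip xs-\Ep\,\mathrm{tr}(\Sigma\nabla^2\log\phi_w).
\]
The trace is at most $2\beta\Gamma$ in absolute value, by~\eqref{eq:mixed}. The tilted law of $x$ has relative entropy at most $4\beta$ with respect to $\mu$. By Talagrand's transport inequality~\cite{talagrand}, it can be coupled with $x'\sim\mu$ so that $\Ep\|\Sigma^{-1/2}(x-x')\|_2^2\le8\beta$. As $\|s\|_1\le2\beta L$, we get
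\[
\mathcal I\le C\beta L\sqrt\Lambda+\sqrt{8\beta\mathcal I}+2\beta\Gamma .
\]
This proves~\eqref{eq:fisher}.

\emph{Step 3: large increments.} Let $\omega_j=\Ep_{j-1}\lambda_j$. Since $\Ep_{j-1}e^{-\lambda_j}=1$,
\[
\omega_j=\Ep_{j-1}[e^{-\lambda_j}-1+\lambda_j]\ge c\,\Ep_{j-1}\min(\lambda_j^2,|\lambda_j|).
\]
Obtain $\lambda_j^\circ$ by clipping $\lambda_j$ to $[-1,1]$ and then subtracting the conditional mean given $\G_{j-1}$. Put $e_j=\lambda_j-\lambda_j^\circ$. The last display implies
\[
\Ep_{j-1}(\lambda_j^\circ)^2\le C\omega_j,\qquad\Ep_{j-1}|e_j|\le C\omega_j .
\]
By~\eqref{eq:phi}, any sum of consecutive $\lambda_j$ lies in $[-2\gamma,2\gamma]$. It follows that $|e_j|\le C\gamma$, and that
\begin{equation}\label{eq:budget}
\sum_j\Ep(\lambda_j^\circ)^2\le C\gamma,\qquad\Ep_j\sum_{i\ge j}|e_i|\le C\gamma .
\end{equation}
Let $A=\sum_j|e_j|$. Expand $A^l$ over ordered indices and condition successively. This gives Garsia's energy inequality $\Ep A^l\le l!\,(C\gamma)^l$, so $A/\gamma$ has an exponential tail.

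Given $(x,w)$, each $X_j$ is a centered Gaussian quadratic form. By the Hanson--Wright inequality~\cite{versh}, its subexponential norm is at most
\[
C\|\Sigma^{1/2}M\Sigma^{1/2}\|_F\le C\big(\beta\Gamma+\|\Sigma^{1/2}s\|_2^2\big).
\]
Thus $X=\max_j|X_j|$ has mean at most $C\Lambda\beta\Gamma$, by~\eqref{eq:fisher}. Its $L^2$-norm is at most $C\Lambda\beta^2\Gamma$, because $\|\Sigma^{1/2}s\|_2\le2\beta L$. Recall that $\beta\le e^\Lambda$. Splitting according to whether $A\le C\gamma\Lambda$, and using Cauchy--Schwarz on the complement, we obtain
\begin{equation}\label{eq:large}
\sum_j\Ep[e_jX_j]\le\Ep[AX]\le C\Lambda^2\gamma\beta\Gamma .
\end{equation}

\emph{Step 4: polarization.} In this step $\|\cdot\|$ denotes the $L^2$-norm under the tilted law. Since $(\Ep_{j+1}-\Ep_{j-1})\lambda_j^\circ=\lambda_j^\circ$,
\[
\Ep[\lambda_j^\circ X_j]\le\|\lambda_j^\circ\|\,\|(\Ep_{j+1}-\Ep_{j-1})X_j\| .
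\]
Replace $(u_j,u_{j+1})$ by $(u_j\pm u_{j+1})/\sqrt2$. This preserves the law, $\G_{j-1}$ and $\G_{j+1}$, and it turns $X_j$ into $2u_j^\T Mu_{j+1}$. Hence
\begin{align*}
\tfrac14\|(\Ep_{j+1}&-\Ep_{j-1})X_j\|^2\\
&=\|d_j(u_j^\T Mu_{j+1})\|^2+\|d_{j+1}(u_j^\T Mu_{j+1})\|^2\\
&=\|\ip{d_j(Mu_0)}{u_j}\|^2+\|\ip{d_{j+1}(Mu_1)}{u_{j+1}}\|^2 .
\end{align*}
In the first term we exchanged $u_{j+1}$ with $u_0$, and in the second $u_j$ with $u_1$. Neither exchange affects the $\sigma$-fields involved.

Let $u\in\{u_0,u_1\}$. Up to a $\G_0$-measurable vector,
\[
Mu=\underbrace{\gamma\nabla^2\bar h_w\,u+\ip su\,s_1}_{Z}+\ip{s_1}u\,s_0 .
\]
Apply Lemma~\ref{lem:mart} to $Z$. Given $(x,w)$, use Cauchy--Schwarz and~\eqref{eq:mixed}. This gives
\[
\sum_j\|\ip{d_jZ}{u_j}\|^2\le C\Lambda^2\gamma^2(\Gamma^2+L^2\mathcal I).
\]
For the remaining term, the factors $\ip{s_0}{u_j}$ are $\G_0$-measurable and $|\ip{s_1}u|\le2\gamma L\|u\|_\infty$. Orthogonality of martingale increments gives
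\begin{align*}
\sum_j\|\ip{s_0}{u_j}\,d_j\ip{s_1}u\|^2&\le4\gamma^2L^2\,\Ep\big[\|u\|_\infty^2\max_j\ip{s_0}{u_j}^2\big]\\
&\le C\Lambda^2\gamma^2L^2\mathcal I .
\end{align*}
By~\eqref{eq:fisher} and $L^2\le\Gamma$, both sums are at most $C\Lambda^2\gamma^2\beta\Gamma^2$. Together with~\eqref{eq:budget}, this yields
\[
\sum_j\Ep[\lambda_j^\circ X_j]\le C\Lambda\gamma^{3/2}\beta^{1/2}\Gamma\le C\Lambda\gamma\beta\Gamma .
\]
Adding~\eqref{eq:large} proves~\eqref{eq:goal}.
\end{proof}

\subsection{From information to entropy}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Put $r=\lceil C_*\Lambda^6\eps^{-3}bL^2\rceil$ for a large constant $C_*$. Discretizing the parameters gives $\log N\le C\Lambda(P+km)$. So we may assume that $r\le m$.

\emph{Step 1: a short description.} Write $F_w=\chi\,g_{\theta_w}(W_w\,\cdot)$. Obtain $(\tilde\theta,\widetilde W)$ by adding independent $\N(0,\eta^2)$ noise to each entry of $(\theta_w,W_w)$, with $\eta=e^{-C\Lambda}$. Let $S$ be an independent subspace as in Lemma~\ref{lem:key}, and put $\Xi=(S,\tilde\theta,\widetilde W|_S)$. The capacity bound for Gaussian channels shows that, for every law $\pi$ of $w$,
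\[
I_\pi(w;\Xi)\le C\Lambda(P+kr).
\]
Let $\pi$ maximize the continuous function
\[
\Psi(\pi)=H(\pi)-2I_\pi(w;\Xi),
\]
where $H$ is the Shannon entropy. If $\Psi(\pi)\le1$, then evaluating $\Psi$ at the uniform law proves~\eqref{eq:entropy}.

Assume instead that $\Psi(\pi)>1$. Then $H(\pi)>1$. By Fano's inequality, two independent samples $w,w'\sim\pi$ differ with probability at least $c/\log N\ge e^{-C\Lambda}$.

\emph{Step 2: a consequence of maximality.} Take any $\phi$ as in~\eqref{eq:phi}, and let $\phi_*=\E\phi_w$. With $x\sim\mu$, define
\begin{align*}
I_{\rm all}&=\E\Phi(\phi_w(x))-\E\Phi(\phi_*(x)),\\
I_S&=\E K(S,x)-\E\Phi(\phi_*(x)).
\end{align*}
For small $t>0$, let $Y$ take values in $\R^m\cup\{\varnothing\}$. Given $w$, let it be independent of $\Xi$ and have density $t\phi_w$ with respect to $\mu$ on $\R^m$. Then $I(w;Y)=tI_{\rm all}+O(t^2)$ and $I(\Xi;Y)\ge tI_S$. If $\pi_Y$ is the posterior law of $w$, maximality gives
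\[
0\le\Psi(\pi)-\E\Psi(\pi_Y)=I(w;Y)-2I(\Xi;Y).
\]
Letting $t\to0$, we find that $I_{\rm all}\le2(I_{\rm all}-I_S)$.

Now suppose that $h_w=F_w$, that $1\le\beta\le r$ and that $\alpha\ge c\eps/\Lambda$. Let $G(x)=\chi(x)g_{\tilde\theta}(\widetilde Wx)$, with $\tilde\theta$ projected onto $[-B,B]^P$. This is $\mathcal A_{\mathrm{span}(x)}$-measurable. The error $|G(x)-F_w(x)|$ is at most $e^{C\Lambda}$ times the Euclidean norm of the added noise. So for a suitable $\eta$,
\[
\E\big[e^{\gamma|G(x)-\bar F_w(x)|}\,\big|\,w\big]\le e^{2\gamma\alpha}\quad\text{for all }x .
\]
Let $\phi'$ be~\eqref{eq:phi} with $G$ in place of $\bar h_w$. Under the law tilted by $\phi_w(x)$, Jensen's inequality gives
\[
\Ep\log\frac{\phi_w}{\phi_{\mathrm{span}(x)}}\le\Ep\log\frac{\phi_w}{\phi'}+\log\Ep\frac{\phi'}{\phi_w}\le4\gamma\alpha .
\]
The left side equals $\E\Phi(\phi_w(x))-\E K(\mathrm{span}(x),x)$. With Lemma~\ref{lem:key}, we conclude that
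\begin{equation}\label{eq:upper}
I_{\rm all}\le8\gamma\alpha+C\Lambda^2\gamma\beta\Gamma/r .
\end{equation}
The same bound holds for $h_w=-F_w$.

\emph{Step 3: an informative observation.} We construct a $\phi$ that violates~\eqref{eq:upper}. For $\gamma\ne0$, let
\[
\psi_\gamma(x)=\gamma^{-1}\log\E_\pi e^{\gamma F_w(x)} .
\]
These functions are admissible and increase with $\gamma$. Let $\gamma_0=\eps/4$, and let $\beta_0$ be the smallest number of the form $2^i\gamma_0$ that exceeds $Cb/\eps$. The separation hypothesis and Step~1 give
\[
\int e^{\beta_0(\psi_{\beta_0}-\psi_{-\beta_0})}d\mu=\E\int e^{\beta_0(F_w-F_{w'})}d\mu\ge e^{\beta_0\eps/2}.
\]
By Hoeffding's lemma, $\psi_{\gamma_0}-\psi_{-\gamma_0}\le\eps/4$. The rest of $\psi_{\beta_0}-\psi_{-\beta_0}$ is a sum of $T\le C\Lambda$ dyadic increments. By convexity of the exponential, one increment $D$ satisfies
\[
\frac1{\beta_1}\log\int e^{\beta_1D}d\mu\ge\eps',\qquad\beta_1=T\beta_0,\quad\eps'=\frac\eps{4T}.
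\]
After changing the sign of all $F_w$ if necessary, $D=\psi_\gamma-\psi_{\gamma/2}$ with $0<\gamma\le\beta_0$. Choose
\[
\alpha=\frac{\eps'}{36},\quad\beta=3\beta_1,\quad h_0=\frac{\beta_1D-\gamma\psi_\gamma}\beta,\quad h_w=F_w .
\]
Then $h_0$ is admissible and $1\le\beta\le r$.

The probability measure $\nu=\phi_*\mu$ is proportional to $e^{\beta_1D+E}\mu$ for a function $E$ with $|E|\le4\beta_1\alpha$. From $\KL(\nu\|\mu)\ge0$ we get $\int D\,d\nu\ge\eps'-8\alpha$. Let $\pi_x(w)\propto\pi(w)e^{\gamma\bar F_w(x)}$. The Gibbs variational principle gives
\begin{align*}
\E_{\pi_x}\bar F_w(x)-\gamma^{-1}\KL(\pi_x\|\pi)&\ge\psi_\gamma(x)-\alpha,\\
\E_{\pi_x}\bar F_w(x)-2\gamma^{-1}\KL(\pi_x\|\pi)&\le\psi_{\gamma/2}(x)+\alpha .
\end{align*}
Subtracting, $\KL(\pi_x\|\pi)\ge\gamma(D(x)-2\alpha)$. Therefore
\[
I_{\rm all}=\int\KL(\pi_x\|\pi)\,d\nu\ge\gamma(\eps'-10\alpha).
\]
Comparison with~\eqref{eq:upper} gives $r\le C\Lambda^2\beta\Gamma/\eps'\le C\Lambda^6\eps^{-3}bL^2$. This is a contradiction when $C_*$ is large.
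\end{proof}

\section{From entropy to training data}

A fitted model can be unusual exactly at the training inputs. Approximation on typical inputs is therefore not enough, and we need Theorem~\ref{thm:entropy} at all scales $b$.

\begin{proposition}\label{prop:unif}
There is an absolute constant $C_1$ such that the following holds for $\kappa=(\Lambda/\eps)^{C_1}$, $n\ge\kappa k$ and $\delta\ge\kappa\,\delta_p(P)$. Fix a measurable function $\zeta(x,y)\in[-1,1]$. With probability at least $1-n^{-3}$, every $f\in\F$ with $\Lip_p(f)\le1/\delta$ satisfies
\[
|(\widehat\E-\E)[\zeta f]|\le C\eps .
\]
\end{proposition}

\begin{proof}
The functions $F=\chi f$ in question form a subset $\mathcal C\subset\mathcal C_L$, with $L=1+m^{1/p}/\delta$. The hypotheses give $kL^2\le4n/\kappa$. Since $\mu\{\chi\ne1\}\le e^{-30\Lambda}$, we may replace $f$ by $F$.

\emph{Chaining.} Put $\eps_1=\eps/\Lambda$ and $b_j=2^jC\Lambda(1+P/(\eps_1n))$. Let $j_*\le C\Lambda$ be the first index with $b_{j_*}\ge m$. For $j<j_*$, let $\mathcal C^j\subset\mathcal C$ be a maximal family that is separated as in Theorem~\ref{thm:entropy}, with parameters $(\eps_1,b_j)$. Let $\mathcal C^{j_*}\subset\mathcal C$ be an $\eps_1$-net in the uniform norm, obtained by discretizing the parameters. For all $j\le j_*$,
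\begin{equation}\label{eq:sizes}
\log|\mathcal C^j|\le C\Lambda P+C\Lambda^7\eps_1^{-3}kb_jL^2\le\eps_1nb_j/16 .
\end{equation}
Each $F\in\mathcal C$ has approximants $F^j\in\mathcal C^j$ with $\mu\{|F-F^j|>\eps_1\}\le e^{-b_j}$, and with $|F-F^{j_*}|\le\eps_1$ everywhere.

The set $\{|F^{j+1}-F^j|>2\eps_1\}$ has measure at most $2e^{-b_j}$. A fixed set of this measure contains $\eps_1n$ or more training inputs with probability at most $(2e^{1-b_j}/\eps_1)^{\eps_1n}\le e^{-\eps_1nb_j/2}$. By~\eqref{eq:sizes}, we can take a union bound over all such pairs and all $j$. Thus, with probability at least $1-n^{-5}$, every $F\in\mathcal C$ satisfies
\[
\widehat\E|F-F^0|+\E|F-F^0|\le C\eps .
\]
The first inequality of~\eqref{eq:sizes} also gives $\log|\mathcal C^0|\le C\Lambda P+\eps^2n$. If $\Lambda P\le\eps^2n$, Hoeffding's inequality on $\mathcal C^0$ finishes the proof.

\emph{Many parameters.} Otherwise $P>n/\kappa$ and $\log|\mathcal C^0|\le Ca^2n$, where $a^2=\Lambda P/n$. For $x,x'\in\mathcal Q$, let $t=\|\Sigma^{-1/2}(x-x')\|_2$. Interpolating between $\ell_2$ and $\ell_\infty$ gives
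\[
\|x-x'\|_p\le20\sqrt\Lambda\,(\|\Sigma\|t^2)^{1/p}\le\eps\delta\,(1+t/a).
\]
For $\chi f\in\mathcal C^0$, consider the infimal convolution
\[
\tilde f(x)=\min\Big\{1,\ \inf_{x'\in\mathcal Q}\big[f(x')+\tfrac\eps a\|\Sigma^{-1/2}(x-x')\|_2\big]\Big\}.
\]
It is within $\eps$ of $f$ on $\mathcal Q$. By Gaussian concentration, $\zeta\cdot(\tilde f-\E\tilde f)$ has sub-Gaussian norm at most $C\eps/a$. A union bound over $\mathcal C^0$ shows that its empirical mean is within $C\eps$ of its expectation. Hoeffding's inequality handles the remaining term $(\E\tilde f)(\widehat\E-\E)\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
We use the reduction of~\cite{bs}. Let $f_*=\E[y|x]$ and $z=y-f_*$. Then $(y-f)^2\ge z^2+2zf_*-2zf$. By Hoeffding's inequality, $\widehat\E[z^2+2zf_*]\ge\sigma^2-\eps/2$ with probability at least $1-n^{-3}$. On this event, $\widehat R(f)\le\sigma^2-\eps$ forces $\widehat\E[zf]\ge\eps/4$. But $\E[zf]=0$. Apply Proposition~\ref{prop:unif} with $\zeta=z/2$ and with $c\eps$ in place of $\eps$.
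\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
We may take $\delta=\kappa\delta_p(P+k^2)$, which is at most $e^{C\Lambda}$. Let $q\in[1,2]$ be conjugate to $p$. Every subspace of $\ell_q^m$ of dimension at most $k$ is $2$-isomorphic to a subspace of $\ell_q^N$, with $N=O_q(k\log^3(2k))$~\cite{blm}. Apply this to the row space of $W$ and compare support functions. We obtain $W'\in\R^{k\times N}$ with
\[
\tfrac12W\mathbb B_p^m\subset W'\mathbb B_p^N\subset W\mathbb B_p^m ,
\]
where $\mathbb B_p$ denotes the unit ball. The entries of $W'$ are at most $mB$ in absolute value. For $t\in[-1,1]$, define
\[
G_t(z)=\min_{u\in\R^N}\Big\{\tfrac14\big(t-g_\theta(z+W'u)\big)^2+\|u\|_p/\delta\Big\}.
\]
The minimum is attained with $\|u\|_p\le\delta$. Hence
\[
\min_{\|\Delta\|_p\le\delta}(y-f(x+\Delta))^2\le4G_y(Wx)\le(y-f(x))^2 .
\]

The functions $x\mapsto G_t(Wx)$ are $(2/\delta)$-Lipschitz for $\ell_p$. They lie in a model class with parameters $(\theta,W',t)$. That class has $O_p(\Lambda^3(P+k^2))$ parameters after the first layer, and its logarithmic factor is $O_p(\Lambda)$.

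Divide $[-1,1]$ into $O(1/\eps)$ intervals of length $c\eps$, and round $y$ accordingly; note that $G_t$ is $1$-Lipschitz in $t$. For each interval, apply Proposition~\ref{prop:unif} with accuracy $c\eps^2$ and with $\zeta$ the indicator that $y$ lies in the interval. If $C_p$ is large, then with probability at least $1-1/n$, all $f\in\F$ satisfy
\begin{equation}\label{eq:minloss}
\E\min_{\|\Delta\|_p\le\delta}(y-f(x+\Delta))^2\le\widehat R(f)+\eps .
\end{equation}

Let $[c(x)-d(x),c(x)+d(x)]$ be the range of $f$ on the attack ball around $x$. The largest absolute error on the ball is $|y-c(x)|+d(x)$, and the smallest is at least $|y-c(x)|-d(x)$. Their sum is at least $2|y-c(x)|$, which has $L^2$-norm at least $2\sigma$. Minkowski's inequality and~\eqref{eq:minloss} complete the proof.
\end{proof}

\section{Discussion}

\subsection{Related work}

\paragraph{Adversarial attacks in linear models}
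Besides~\cite{rs}, the tradeoff between accuracy and robustness of linear predictors has been characterized for general norms by Dohmatob and Scetbon~\cite{ds}. These analyses rely on a closed form for the adversarial loss, which is not available for networks.

\paragraph{Laws of robustness}
Bubeck, Li and Nagaraj~\cite{bln} conjectured the Euclidean law for one hidden layer. Bubeck and Sellke~\cite{bs} proved it for all architectures with polynomially bounded weights. Later work treats other input distributions~\cite{wu,peter}, discontinuous classifiers~\cite{berg}, and piecewise-linear networks with one hidden layer and unbounded weights~\cite{shmalo}. The parametric bounds in these papers depend on the total number of parameters. We know of no earlier law that gives~\eqref{eq:twolayer}, or the sharp order for any $p>2$.

\paragraph{Robust memorization and generalization}
Width and parameter bounds for robustly memorizing \emph{every} separated dataset are given in~\cite{egosi,kim}, including for $\ell_p$ attacks. We instead treat random data and evaluate on new inputs. The Rademacher bounds of~\cite{yin,xiao} are stated in terms of norms of the weights. Theorem~\ref{thm:entropy} uses the Lipschitz constant of the function itself, which can be far smaller than a product of layer norms.

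\paragraph{Proof techniques}
For linear models, the idea behind Lemma~\ref{lem:key} is classical: a random subspace determines a vector of small $\ell_1$-norm~\cite{kashin,gg}. We combine Gaussian interpolation with averaging over the number of revealed directions, as in the pinning lemma~\cite{mont}. The functional $\Psi$ comes from the convex-envelope description of strong data processing inequalities~\cite{agkn}.

\subsection{Limitations}

Our proofs use Gaussian inputs, whereas the Euclidean law needs only isoperimetry. We have not optimized the powers of $\Lambda$ and $1/\eps$. We do not know whether the term $k^2$ can be removed from Theorem~\ref{thm:risk}. Finally, Proposition~\ref{prop:lip} shows sharpness in terms of $(n,m,k,P)$, not for each architecture separately.

\section{Conclusion}

The gap between $\ell_2$ and $\ell_\infty$ attacks seen in linear regression is not caused by linearity or by the minimum-norm solution. For Gaussian inputs, it holds for every model with a linear first layer and $P\ll n$ further parameters that fits noise. The number of features enters the critical radius only through the factor $m^{1/p}$. Against $\ell_\infty$ attacks, robustness can only be gained by adding neurons, or by placing about $n$ parameters after the first layer.

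\appendices
\section{Matching constructions}

Throughout, labels are random. Split the sample into groups with a common label, each of size at most $t=\lceil4n/k\rceil$, using at most $\lfloor k/2\rfloor$ groups per label. Write $y_G$ for the label of the group $G$.

\subsection{Proof of Proposition~\ref{prop:lip}}

(a) We use one neuron per group, as in~\cite{bln}. Let $w_G=m^{-1}\sum_{i\in G}x_i$. If $m\ge Ct\log n$, Gaussian tail bounds give, with probability at least $1-1/n$,
\begin{equation}\label{eq:groups}
\|w_G\|_2\le2\sqrt{t/m},\qquad|\ip{w_G}{x_i}-\mathbf 1\{i\in G\}|\le\tfrac18
\end{equation}
for all $G$ and $i$. Let $f$ be the clipped value of
\[
4\max_{y_G=1}\big(\ip{w_G}x-\tfrac12\big)_+-4\max_{y_G=-1}\big(\ip{w_G}x-\tfrac12\big)_+ .
\]
Reserve half of the rows of $W$ for each label, and set unused rows to zero. Then the outer function does not depend on the data. The model interpolates, and $\Lip_2(f)\le16\sqrt{t/m}$. Now use $\|\Delta\|_2\le m^{1/2-1/p}\|\Delta\|_p$.

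(b) We use the sum of bumps from~\cite{bs} on the first $d$ coordinates. Denote these coordinates of $x$ and $x_i$ by $z$ and $z_i$. With probability at least $1-1/n$,
\begin{equation}\label{eq:sep}
\tfrac12\sqrt d\le\|z_i\|_2\le2\sqrt d,\qquad\|z_i-z_j\|_2\ge\sqrt d\quad(i\ne j).
\end{equation}
The summands of $\sum_iy_i(1-2\|z-z_i\|_2/\sqrt d)_+$ are then nonzero on disjoint sets. The sum interpolates, and its $\ell_p$-Lipschitz constant is at most $2d^{-1/p}$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:relu}(a)}

Suppose that the first hidden layer provides scores $h_G$ with two properties. On the attack ball around $x_i$, we have $h_G\ge3/4$ if $i\in G$, and $h_G\le1/4$ otherwise. On the ball around a fresh input, all scores are at most $1/4$ with probability at least $1-1/n$. Then the clipped value of $4\sum_Gy_G(h_G-\frac12)_+$ interpolates. It vanishes around most fresh inputs, so $R_p^{\rm adv}\le1+3/n$.

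By~\eqref{eq:groups}, the scores $h_G=\ip{w_G}x_+$ have these properties for $\delta\le m^{1/p}/(16\sqrt t)$. This gives the first term of $\delta^*$.

For the second term we use random periodic features, in the spirit of~\cite{rr}. Let $d=\lfloor ck^2/(n\log^2n)\rfloor$, and condition on~\eqref{eq:sep}. Let $T$ be the $2\pi$-periodic triangle wave with $T(0)=1$ and $T(\pi)=-1$. Take $\omega\sim\N(0,32d^{-1}\log n\,I_d)$ and an independent uniform phase $\varphi\in[0,2\pi]$. The Fourier series of $T$ gives
\begin{multline*}
\mathcal K(z,z'):=3\,\E\big[T(\ip\omega z+\varphi)\,T(\ip\omega{z'}+\varphi)\big]\\
=\sum_{j\ {\rm odd}}\frac{96}{\pi^4j^4}\,n^{-16j^2\|z-z'\|_2^2/d}.
\end{multline*}
The coefficients sum to one. So $\mathcal K\le n^{-4}$ at distances of at least $\sqrt d/2$. Also $\mathcal K\ge0.95$ at distances of at most $\varrho=\sqrt{d/(512\log n)}$.

Let $\widetilde T$ be continuous, equal to $T$ on $[-C\log n,C\log n]$, and constant on either side. It is a constant plus a combination of $O(\log n)$ ReLUs. On the ball $\|z\|_2\le3\sqrt d$, using $\widetilde T$ changes $\mathcal K$ by $O(n^{-4})$. The first layer can hold $N=\lfloor ck/\log n\rfloor$ independent features $T_l(z)=\widetilde T(\ip{\omega_l}z+\varphi_l)$. Put
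\[
h_G(z)=\frac3N\sum_{l\le N}\Big(\sum_{i\in G}T_l(z_i)\Big)T_l(z).
\]
Its mean is $\sum_{i\in G}\mathcal K(z,z_i)+O(n^{-3})$. It is an average of independent terms that are bounded by $3t$ and, by~\eqref{eq:sep}, have second moment at most $4t$. By Bernstein's inequality, it deviates from its mean by $1/20$ with probability at most $2e^{-cN/t}$.

With high probability, $h_G$ and its mean are $n^{O(1)}$-Lipschitz. A net of the ball with $e^{Cd\log n}$ points therefore suffices. Our choice of $d$ gives $N/t\ge Cd\log n$. So with high probability, all deviations are at most $1/10$ on the whole ball.

A fresh $z$ has norm at most $2\sqrt d$ and lies at distance at least $\sqrt d$ from all $z_i$, with probability at least $1-1/n$. Hence the scores have both properties for Euclidean perturbations of $z$ of size $\varrho$. This covers $\ell_p$ attacks with $\delta\le d^{1/p}/\sqrt{512\log n}$, which gives the second term of $\delta^*$. \hfill$\square$

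\end{document}
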